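# An Elementary Proof of the Block-Spin Estimate for the Planar Kac Rotator, with the Sharp Edge Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar rotators in a finite box of $\mathbf Z^d$, with an arbitrary boundary condition and a Kac potential whose profile is even, nonnegative, normalized, and has integrable gradient. A theorem of El Bouanani and Rouleux compares the logarithm of the Gibbs density of the block magnetizations with the free energy functional. Its upper bound, as printed, fails near $|m|=1$, where the singular term must be multiplied by 3. We prove the corrected theorem in a sharper, two-sided form, for all magnetizations with $|m|<1$ and all blocks of at least six sites. The printed lower bound follows everywhere, and the printed upper bound follows when $1-|m|$ is at least a fixed power of the Kac parameter. Fourier inversion and stationary phase are replaced by an induction on the number of spins and Young's inequality.

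**KEY WORDS:** Kac potential, planar rotator, block spins, entropy, local large deviations

## INTRODUCTION

Spin systems with a Kac potential interact weakly over a long range $\gamma^{-1}$. Since Lebowitz and Penrose [11], they have been studied by averaging the spins over blocks which are large compared with the lattice spacing and small compared with $\gamma^{-1}$. The law $M$ of these averages $m$ is then governed by a free energy functional $\mathcal F$. For Ising spins the entropy of a block is given by Stirling's formula; see Alberti, Bellettini, Cassandro and Presutti [1]. For vector spins one has to estimate the density of a sum of random unit vectors. This was done by Buttà and Picco [6] in their study of the one-dimensional model.

Here we consider planar rotators in any dimension. The renormalization theorem of El Bouanani and Rouleux is Théorème 1 of the thesis [7], made precise in its Chap. 2. It also appears as Proposition 1.1 of [8]; see also [9]. In the notation of Sec. 1, it reads

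$$
-g(m)-R\ \le\ \log\frac{dM}{dm}(m)+\beta\gamma^{-d}\mathcal F(m|m^c)\ \le\ g(m)+\beta\gamma^{-d}\widehat{\mathcal F}+R. \tag{0.1}
$$

Here $g(m)=\log\prod_x(1-|m(x)|)^{-1/2}$, the constant $\widehat{\mathcal F}$ is the least free energy of a constant mean field equilibrium, and $R$ is an explicit remainder.

The upper bound in (0.1) is false when $|m(x)|$ is sufficiently close to 1, whatever the constants in $R$. We prove (0.1) with $3g$ in place of $g$ on the right, and show that 3 cannot be lowered. On the left, we improve $-g$ to $+3g$. The remainder is of the same form as in [7, 8].

The difficulty lies in estimating the density of one block uniformly up to $|m|=1$. The usual method is Cramér's change of measure followed by Fourier inversion; see [6], or [4] for a version on compact sets in another model. To reach the edge, [7] applies the complex Morse lemma and complex stationary phase twice, together with asymptotics of Bessel functions. Saddlepoint approximations for the same random walk are given in [10]. A real-variable treatment of the boundary regime appears in [3], but it concerns log-concave densities, and the law of a planar spin has no density in $\mathbf R^2$.

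We keep the change of measure and then add the spins one at a time. Since a spin has length one, the resulting change of $1-|m|^2$ factorizes exactly. Since the entropy is concave in $\log(1-|m|^2)$, the $n$-th spin costs only a factor $1-O(1/n)$, uniformly in $m$. This gives the lower bound. For the upper bound it is enough to look at six spins. No characteristic function, limit theorem or asymptotic expansion is needed.

In Sec. 1 we describe the model and state the result. In Sec. 2 we prove the estimate for one block. In Sec. 3 we estimate the energy and the partition function, and in Sec. 4 we conclude.

## 1. BLOCK SPINS AND THE FREE ENERGY FUNCTIONAL

Let $J\ge0$ be an even function on $\mathbf R^d$, $d\ge 1$, with $\int J=1$ and $\|\nabla J\|_1<\infty$. Let $\gamma$ and $\ell=\gamma^\eta$, $0<\eta<1$, be negative integer powers of 2. (In [8], $\eta=1/2$.) We divide $\mathbf R^d$ into dyadic *cells* of side $\gamma$ and dyadic *blocks* of side $\ell$. Let $\Lambda$ be a cube of side $L$ which is a union of blocks, indexed by $x\in\Lambda^*$. We put

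$$
N=\gamma^{-(1-\eta)d},\qquad B=|\Lambda^*|=(L\gamma^{-1})^d/N,\qquad b=\beta\gamma^{-d},
$$

where $\beta>0$ is the inverse temperature. Each block contains $N$ cells.

A spin configuration is a function with values in $\mathbf S^1$ which is constant on cells. For a function $u$ on $\mathbf R^d$ with values in the closed unit disc, set

$$
H(u)=-\int_\Lambda dy\int_{\mathbf R^d}dy'\,\chi(y')J(y-y')\langle u(y),u(y')\rangle , \tag{1.1}
$$

where $\chi=\frac12$ on $\Lambda$ and $\chi=1$ on $\Lambda^c$. We write $H(u|u^c)$ when the values on $\Lambda$ and $\Lambda^c$ are given separately.

Fix a configuration $\sigma^c$ on $\Lambda^c$, and let $m^c$ be its block average. With $\nu$ the uniform probability on $\mathbf S^1$, the Gibbs measure is

$$
Z^{-1}e^{-bH(\sigma|\sigma^c)}\prod_i\nu(d\sigma_i),
$$

the product being over the cells of $\Lambda$. Let $M$ be the law of the block averages of $\sigma$.

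A *coarse-grained configuration* is a family $m=(m(x))_{x\in\Lambda^*}$ with all $|m(x)|<1$, regarded as a function constant on blocks. Let $dm$ be normalized Lebesgue measure on these configurations. Then

$$
\frac{dM}{dm}(m)=\frac1Z\,\big\langle e^{-bH(\sigma|\sigma^c)}\big\rangle_m\prod_{x\in\Lambda^*}p_N(m(x)). \tag{1.2}
$$

Here $p_N$ is the density of the mean of $N$ independent uniform spins, defined at every point in Sec. 2.2. The bracket is the expectation under $\prod\nu$ conditioned on the block averages. Any version carried by the spin configurations with averages $m$ will do.

The entropy and the mean field free energy are

$$
I(v)=\sup_{h\in\mathbf R^2}\Big(\langle h,v\rangle-\log\int e^{\langle h,\sigma\rangle}\nu(d\sigma)\Big),\qquad f_\beta(v)=-\frac{|v|^2}2+\frac{I(v)}\beta .
$$

Let $m_\beta$ be the modulus of a minimizer of $f_\beta$. The free energy functional is

$$
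\begin{aligned}
\mathcal F(m|m^c)={}&\frac14\int_\Lambda dy\int_\Lambda dy'\,J(y-y')|m(y)-m(y')|^2\\
&+\frac12\int_\Lambda dy\int_{\Lambda^c}dy'\,J(y-y')|m(y)-m^c(y')|^2+\int_\Lambda dy\,\big(f_\beta(m(y))-\min f_\beta\big).
\end{aligned} \tag{1.3}
$$

Let $\mathcal F_*$ be its infimum over coarse-grained configurations, and let $\widehat{\mathcal F}=\inf_{\hat e\in\mathbf S^1}\mathcal F(m_\beta\hat e|m^c)$. Thus $0\le\mathcal F_*\le\widehat{\mathcal F}$. Finally, put

$$
g(m)=-\frac12\sum_{x\in\Lambda^*}\log(1-|m(x)|),\qquad
R=(L\gamma^{-1})^d\Big(C_2\beta\gamma^\eta\|\nabla J\|_1+C_1\gamma^{(1-\eta)d}\log\gamma^{-1}\Big).
$$

**Theorem 1.1.** *In the setting above, assume $N\ge6$. There are constants $C_1=C_1(d)$ and $C_2=C_2(d,J)$ such that, for all $\beta$, $L$, $\sigma^c$ and every coarse-grained configuration $m$,*

$$
\Big|\log\frac{dM}{dm}(m)+\beta\gamma^{-d}\big(\mathcal F(m|m^c)-\mathcal F_*\big)-3g(m)\Big|\le R. \tag{1.4}
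$$

**Corollary 1.2.** *Under the same assumptions:*

*(a) For every $m$, the lower bound in (0.1) holds, and the upper bound holds with $3g$ in place of $g$.*

*(b) Let $A>0$. With $C_1+2A$ in place of $C_1$, (0.1) holds as printed whenever $g(m)\le AB\log\gamma^{-1}$. This is the case if $1-|m(x)|\ge\gamma^{2A}$ for all $x$.*

*(c) If $a<3$, the upper bound in (0.1) with $ag$ in place of $g$ fails on a nonempty open set of configurations, whatever $C_1$ and $C_2$ are.*

## 2. ENTROPY ESTIMATES

### 2.1. One Spin

Let $\phi(t)=\int_{-\pi}^{\pi}e^{t\cos\theta}\frac{d\theta}{2\pi}$ and $r(t)=\phi'(t)/\phi(t)$. The derivative $r'$ is the variance of $\cos\theta$ for the weight $e^{t\cos\theta}$. Hence $r'>0$, $r(t)\sim t/2$ at 0, and $r$ maps $[0,\infty)$ onto $[0,1)$. Integration by parts gives $\int\cos\theta\,e^{t\cos\theta}d\theta=t\int\sin^2\theta\,e^{t\cos\theta}d\theta$, that is,

$$
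r'=1-r^2-r/t. \tag{2.1}
$$

Write a point of the open disc as $v=r(t)\hat e$ with $|\hat e|=1$. The supremum defining $I(v)$ is attained at $h=t\hat e$. So $I(v)=tr-\log\phi(t)$ and $dI/dr=t$, and the probability $P_v(d\sigma)=e^{\langle h,\sigma\rangle}\nu(d\sigma)/\phi(t)$ has mean $v$. We denote its expectation by $E$ and set

$$
\delta=\delta(v)=1-|v|^2,\qquad \kappa=\frac{t\delta}{2r},\qquad X=\frac{|\sigma-v|^2}{\delta},
$$

with $\kappa=1$ at $t=0$. Since $|\sigma|=1$ and $h=2\kappa v/\delta$, we have

$$
2\langle v,v-\sigma\rangle=\delta\,(X-1),\qquad P_v(d\sigma)=e^{I(v)-\kappa(X-1)}\nu(d\sigma),\qquad EX=1. \tag{2.2}
$$

**Lemma 2.1.** *We have $\frac12\le\kappa\le1$. For all $v,v'$ in the open disc, with $\delta$ and $\kappa$ taken at $v$,*

$$
e^{I(v)-I(v')}\ge\big(\delta(v')/\delta\big)^{\kappa}, \tag{2.3}
$$

$$
\delta^{-1/2}\le e^{I(v)}\le9\,\delta^{-1/2}. \tag{2.4}
$$

*The density $w$ of $P_v$ with respect to arc length is at most $4\delta^{-1/2}$, and $EX^2\le K$ for an absolute constant $K$.*

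**Proof:** We use a sign argument for the Riccati equation (2.1), of a kind familiar for ratios of Bessel functions (see [12], and [2] for the classical bounds). Put $\omega=(1+r^2)\kappa-1$. Differentiating in $t>0$ and using (2.1), we get

$$
\kappa'=-\omega/r,\qquad \omega'=2rr'\kappa-(1+r^2)\,\omega/r .
$$

Thus $\omega$ is increasing wherever it is negative. As $\omega(0)=0$, it follows that $\omega\ge0$. So $\kappa$ is nonincreasing and $1\ge\kappa\ge(1+r^2)^{-1}\ge\frac12$.

Now $\kappa$ is the derivative of $I$ with respect to $\log\delta^{-1}$. Hence $I$ is concave in this variable, which is (2.3). Also $I\ge\frac12\log\delta^{-1}$, because $I(0)=0$.

Let $\theta\in[-\pi,\pi]$ be the angle from $\hat e$ to $\sigma$. For $|\theta|\le\sqrt\delta$ we have $t(\cos\theta-r)\ge-t\delta/2=-\kappa r\ge-1$. Therefore

$$
e^{-I(v)}=\int e^{t(\cos\theta-r)}\frac{d\theta}{2\pi}\ge\frac{\sqrt\delta}{\pi e},
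$$

which completes (2.4). By (2.2) and (2.4), $w\le4\delta^{-1/2}e^{-X/2}$.

Finally, $2|\theta|/\pi\le|\sigma-\hat e|\le|\sigma-v|+(1-r)\le2|\sigma-v|$, so $X\ge\theta^2/(\pi^2\delta)$. Consequently

$$
EX^2\le4\,\sup_{s\ge0}\big(s^2e^{-s/4}\big)\ \delta^{-1/2}\int_{\mathbf R}e^{-\theta^2/(4\pi^2\delta)}d\theta ,
$$

and the right side does not depend on $\delta$. $\square$

### 2.2. One Block

The map $(\theta_1,\theta_2)\mapsto\sigma_1+\sigma_2$ is two-to-one over $0<|s|<2$, with Jacobian $|\sin(\theta_1-\theta_2)|$. So the sum of two independent spins with angular density $w$ has density

$$
\frac{2\,w(\theta_1)w(\theta_2)}{|\sin(\theta_1-\theta_2)|}\quad\text{at the point }\sigma_1+\sigma_2. \tag{2.5}
$$

For uniform spins this gives the classical two-step density of Pearson's walk (see [5]). We define the densities $q_n$ of $\sigma_1+\dots+\sigma_n$ at every point by

$$
q_2(2v)=\frac{1}{4\pi^2|v|\sqrt{\delta(v)}}\quad(|v|<1),\qquad q_{n+1}(s)=\int q_n(s-\sigma)\,\nu(d\sigma), \tag{2.6}
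$$

with $q_2(0)=\infty$ and $q_2(s)=0$ for $|s|\ge2$. Then $p_N(v)=\pi N^2q_N(Nv)$.

**Proposition 2.2.** *There is an absolute constant $C$ such that, for all $N\ge6$ and $|v|<1$,*

$$
N^{-C}\le\delta(v)^{3/2}\,e^{NI(v)}\,p_N(v)\le N^{C}. \tag{2.7}
$$

**Proof:** *Lower bound.* Let

$$
a_n=\inf_{|v|<1}\delta(v)^{3/2}e^{nI(v)}q_n(nv).
$$

By (2.4) and (2.6), $a_2\ge1/(4\pi^2)$.

Fix $n\ge2$ and $v$. If $n+1$ spins have mean $v$ and the last one is $\sigma$, the others have mean $v'=v+(v-\sigma)/n$. By (2.2), $\delta'=1-|v'|^2$ satisfies

$$
\frac{\delta'}\delta=1-\frac{X-1}n-\frac X{n^2}=\Big(1+\frac1n\Big)\Big(1-\frac Xn\Big). \tag{2.8}
$$

In particular, $|v'|<1$ exactly when $X<n$, and $\delta'/\delta\le1+1/n$. Using (2.6), and then (2.3) and (2.2), we obtain

$$
\begin{aligned}
\delta^{3/2}e^{(n+1)I(v)}q_{n+1}\big((n+1)v\big)
&\ge a_n\int_{X<n}(\delta/\delta')^{3/2}\,e^{n(I(v)-I(v'))}\,e^{I(v)}\nu(d\sigma)\\
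&\ge a_n\Big(1+\frac1n\Big)^{-3/2}E\Big[\mathbf 1_{X<n}\big((\delta'/\delta)^ne^{X-1}\big)^\kappa\Big].
\end{aligned}
$$

We have $(1+1/n)^{n+1}\ge e$. For $X<n$ we also have $(1-X/n)^ne^X\ge(1-X^2/n^2)^n\ge1-X^2/n$. So (2.8) gives

$$
\mathbf 1_{X<n}\,(\delta'/\delta)^ne^{X-1}\ge\Big(1+\frac1n\Big)^{-1}\Big(1-\frac{X^2}n\Big)_+ .
$$

The right side lies in $[0,1]$, so raising it to the power $\kappa\le1$ does not decrease it. Moreover, $(1-X^2/n)_+$ is at least $1-X^2/n$ and at least $1-X/\sqrt n$. Since $EX^2\le K$ and $EX=1$,

$$
a_{n+1}\ge a_n\Big(1+\frac1n\Big)^{-5/2}\Big(1-\min\Big\{\frac Kn,\frac1{\sqrt n}\Big\}\Big)\ge a_n\,e^{-(2K+3)/n}.
$$

The last step uses $1-s\ge e^{-2s}$ for $0\le s\le1/\sqrt2$. Multiplying these inequalities, we get $a_N\ge N^{-2K-3}/(4\pi^2)$.

*Upper bound.* Fix $v$ and let $\rho_n(s)=q_n(s)e^{\langle h,s\rangle}\phi(t)^{-n}$. This is the density of the sum of $n$ independent spins of law $P_v$, and $\rho_N(Nv)=e^{NI(v)}q_N(Nv)$. Since $\rho_{n+1}=\rho_n*P_v$, the supremum of $\rho_n$ does not increase with $n$. By Young's convolution inequality,

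$$
\rho_N(Nv)\le\sup\,(\rho_2*\rho_2*\rho_2)\le\Big(\int\rho_2^{3/2}\Big)^2 .
$$

Put $W=4\delta^{-1/2}\ge\sup w$, and let $S=|\sin(\theta_1-\theta_2)|$ for two independent spins of law $P_v$. Given $\theta_1$, the set of $\theta_2$ with $S<s$ has length at most $2\pi s$. Hence, by (2.5),

$$
\int\rho_2^{3/2}=E\big[\rho_2(\sigma_1+\sigma_2)^{1/2}\big]\le\sqrt2\,W\,E\big[S^{-1/2}\big]
\le\sqrt2\,W\int_0^\infty\min\Big\{1,\frac{2\pi W}{z^2}\Big\}dz=4\sqrt\pi\,W^{3/2}.
$$

Thus $\rho_N(Nv)\le1024\pi\,\delta^{-3/2}$. In both bounds, the absolute constants and the factor $\pi N^2$ are absorbed in $N^{\pm C}$. $\square$

## 3. FREE ENERGY ESTIMATES

The first estimate is the standard replacement of spins by their block averages, as in [1, 7]. Put

$$
c_d=2\cdot4^d\sqrt d,\qquad \Delta=c_d\,bL^d\ell\,\|\nabla J\|_1 .
$$

**Lemma 3.1.** *If $|u|\le1$ on $\mathbf R^d$ and $\bar u$ is the block average of $u$, then $b\,|H(u)-H(\bar u)|\le\Delta$.*

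**Proof:** Let $\bar J(y,y')$ be the mean of $J(z-z')$ over $z$ in the block of $y$ and $z'$ in the block of $y'$. Since $\Lambda$ is a union of blocks, $H(\bar u)$ is the right side of (1.1) with $\bar J$ in place of $J$. Also

$$
|\bar J(y,y')-J(y-y')|\le\ell^{-2d}\int_{[-\ell,\ell]^{2d}}|J(y-y'+z-z')-J(y-y')|\,dz\,dz'.
$$

Integrate over $y'\in\mathbf R^d$, using $\|J(\cdot+z)-J\|_1\le|z|\,\|\nabla J\|_1$, and then over $y\in\Lambda$. $\square$

Next, put

$$
\Phi(m)=bH(m|m^c)+N\sum_{x\in\Lambda^*}I(m(x)),\qquad\Phi_*=\inf_m\Phi(m).
$$

Expand the squares in (1.3). Since $J$ is even and $\int J=1$, the terms in $|m|^2$ cancel, and $b\mathcal F-\Phi$ does not depend on $m$. Therefore

$$
b\big(\mathcal F(m|m^c)-\mathcal F_*\big)=\Phi(m)-\Phi_* . \tag{3.1}
$$

**Proposition 3.2.** *For $N\ge6$, with $C$ as in (2.7),*

$$
-\Delta\le\log Z+\Phi_*\le\Delta+b\gamma L^d+B\log\big(9^3N^C\gamma^{-3/2}\big). \tag{3.2}
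$$

**Proof:** The lower bound is the usual variational bound with a product measure. Given $m$, let the spins be independent, with law $P_{m(x)}$ in the block $x$. By (2.2), the relative entropy of $P_v$ with respect to $\nu$ is $I(v)$. So Jensen's inequality gives

$$
\log Z\ge-b\,E\,H(\sigma|\sigma^c)-N\sum_xI(m(x)).
$$

For $y,y'\in\Lambda$ we have $E\langle\sigma(y),\sigma(y')\rangle\ge\langle m(y),m(y')\rangle$, with equality for distinct cells. As $J\ge0$, Lemma 3.1 yields

$$
b\,E\,H(\sigma|\sigma^c)\le bH(m|\sigma^c)\le bH(m|m^c)+\Delta .
$$

Hence $\log Z\ge-\Phi(m)-\Delta$ for every $m$.

For the upper bound we cannot simply integrate (2.7), because $\delta^{-3/2}$ is not integrable. We first contract $m$ by the factor $\lambda=1-\gamma$. By (1.1), $|\frac d{ds}H(sm|m^c)|\le L^d$ for $0\le s\le1$. Thus

$$
-bH(m|m^c)\le b\gamma L^d-bH(\lambda m|m^c)\le b\gamma L^d-\Phi_*+N\sum_xI(\lambda m(x)).
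$$

With Lemma 3.1, and $dv$ the normalized measure on the disc, this gives

$$
Z\le e^{\Delta+b\gamma L^d-\Phi_*}\Big(\int p_N(v)\,e^{NI(\lambda v)}dv\Big)^B .
$$

Now $I(\lambda v)\le I(v)$ and $\delta(\lambda v)\ge\gamma$. So (2.7) and (2.4) give

$$
p_N(v)\,e^{NI(\lambda v)}\le N^Ce^{-(N-3)I(v)+NI(\lambda v)}\le N^Ce^{3I(\lambda v)}\le9^3N^C\gamma^{-3/2}.\qquad\square
$$

## 4. THE DENSITY OF THE GIBBS MEASURE

**Proof of Theorem 1.1:** By Lemma 3.1, the logarithm of the bracket in (1.2) differs from $-bH(m|m^c)$ by at most $\Delta$. We apply (2.7) to each block, using $1-|v|\le\delta(v)\le2(1-|v|)$ and $2^{3/2}\le N$. This gives

$$
\Big|\log\frac{dM}{dm}(m)+\log Z+\Phi(m)-3g(m)\Big|\le\Delta+(C+1)B\log N .
$$

By (3.1) and (3.2), the left side of (1.4) is therefore at most

$$
2\Delta+b\gamma L^d+B\log\big(9^3N^{2C+1}\gamma^{-3/2}\big).
$$

Since $\gamma\le\ell\le\frac12$ and $N\le\gamma^{-d}$, this is at most $R$ with

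$$
C_1=(2C+1)d+12,\qquad C_2=2c_d+\|\nabla J\|_1^{-1}.\qquad\square
$$

**Proof of Corollary 1.2:** Part (a) follows from (1.4), $g\ge0$ and $0\le\mathcal F_*\le\widehat{\mathcal F}$. In (b), the extra term $2g$ is at most $2AB\log\gamma^{-1}$, which is the increase of $R$ when $C_1$ becomes $C_1+2A$. For (c), the middle term of (0.1) is at least $3g(m)$ minus a constant independent of $m$, and $g(m)\to\infty$ when some $|m(x)|\to1$. $\square$

**Remarks.** (1) The failure of the printed upper bound can be checked without Proposition 2.2. With all parameters fixed, $H$ is bounded. So (0.1), (1.2) and (2.4) would give $p_N(v)\le\mathrm{Const.}\,(1-|v|)^{(N-1)/2}$, and the event $|v|>1-\varepsilon$ would have a priori probability $O(\varepsilon^{(N+1)/2})$. But this event occurs whenever all the spins are within an angle $\sqrt\varepsilon$ of the first one. That has probability $(\sqrt\varepsilon/\pi)^{N-1}$, a contradiction as $\varepsilon\to0$.

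(2) The assumption $N\ge6$ is necessary. As $N$ is a power of 2, it excludes only $N=2$ and $N=4$. In these cases $p_N$ tends to infinity at $v=0$, so the upper bound cannot hold with any multiple of $g$. For $N=2$ this is seen from (2.6). For $N=4$ it follows from Fatou's lemma and $\int q_2^2=\infty$.

(3) For fixed $\beta$, $L$ and $\eta$, we have $\gamma^dR\to0$ as $\gamma\to0$. So (1.4) gives the logarithmic approximation

$$
\gamma^d\log\frac{dM}{dm}(m)=-\beta\big(\mathcal F(m|m^c)-\mathcal F_*\big)+o(1)
$$

along a family of configurations if and only if $\gamma^dg(m)\to0$.

(4) Suppose $J$ is Lipschitz with compact support. Replacing the cell averages of $J$ implicit in (1.1) by the lattice values $J(\gamma(i-j))$ changes $H(\sigma|\sigma^c)$ by $O(\gamma L^d)$, uniformly in the spins. By (1.2), the logarithm of the density changes by $O(b\gamma L^d)$. So Theorem 1.1 also holds for these couplings, with a larger $C_2$.

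## REFERENCES

1. G. Alberti, G. Bellettini, M. Cassandro and E. Presutti, Surface tension in Ising systems with Kac potentials. *J. Stat. Phys.* **82**:743–796 (1996).
2. D. E. Amos, Computation of modified Bessel functions and their ratios. *Math. Comp.* **28**:239–251 (1974).
3. O. E. Barndorff-Nielsen and C. Klüppelberg, Tail exactness of multivariate saddlepoint approximations. *Scand. J. Statist.* **26**:253–264 (1999).
4. K. Bashiri and G. Menz, Metastability in a continuous mean-field model at low temperature and strong interaction. arXiv:1910.11828.
5. J. M. Borwein, A. Straub, J. Wan and W. Zudilin, Densities of short uniform random walks. *Canad. J. Math.* **64**:961–990 (2012).
6. P. Buttà and P. Picco, Large-deviation principle for one-dimensional vector spin models with Kac potentials. *J. Stat. Phys.* **92**:101–150 (1998).
7. H. El Bouanani, doctoral thesis, Centre de Physique Théorique and Université du Sud Toulon-Var.
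8. H. El Bouanani and M. Rouleux, Vortices and magnetization in Kac's model. *J. Stat. Phys.* **128**:741–770 (2007).
9. H. El Bouanani and M. Rouleux, Thermodynamical equilibrium of vortices in the isotropic bidimensional Kac rotator. arXiv:0707.2226, Appendix C.
10. R. Gatto, Saddlepoint approximations to the distribution of the total distance of the multivariate isotropic and von Mises–Fisher random walks. *Math. Methods Statist.* **26**:20–36 (2017).
11. J. L. Lebowitz and O. Penrose, Rigorous treatment of the van der Waals–Maxwell theory of the liquid-vapor transition. *J. Math. Phys.* **7**:98–113 (1966).
12. J. Segura, Monotonicity properties for ratios and products of modified Bessel functions and sharp trigonometric bounds. arXiv:2105.02524.
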